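\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{notations}{Notations}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Id}{\mathbb{I}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\Risk}{\mathcal{R}}
\newcommand{\dper}{\delta_{\mathrm{per}}}
\newcommand{\dpoi}{\delta_{\mathrm{poi}}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Non-parametric kernel estimation for Hawkes processes from sampled counts. Optimal rates under periodic and Poisson sampling.}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We estimate the kernel of a stationary, subcritical, linear multivariate Hawkes process from its counts between sampling times of mean spacing $\Delta\le1$ in $[0,T]$. The kernel is nonnegative and $\beta$-H\"older, with a sufficiently fast polynomial decay. No symmetry is assumed. For periodic sampling with $\Delta\le T^{-\gamma}$, where $\gamma>0$ is fixed, the minimax $L^2$ error has order $T^{-\beta/(2\beta+1)}+\Delta^\beta$. For a fixed period, no polynomial rate is possible. For Poisson sampling, the covariance of the counts can be inverted without aliasing, and we find the order of the minimax error uniformly in $\Delta$. For fixed $\Delta$ it is $(T\log^2T)^{-\beta/(2\beta+5)}$. With $M$ sampling times chosen freely, but independently of the process, the best error has order $T^{-\beta/(2\beta+1)}+M^{-\beta/(2\beta+2)}$. These rates are attained by estimators that use only first and second order statistics. The lower bounds hold for all estimators and in every dimension, including dimension one.
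\end{abstract}

\section{Introduction}

The processes introduced by Hawkes \cite{H} are a standard description of events that trigger further events. They are used for earthquakes, neural spikes, epidemics and orders in financial markets. In dimension one, the rate of arrival of events is
\[
\lambda_t=\mu+\int_{(-\infty,t)}\phi_{t-s}\,dN_s ,
\]
where $\mu$ is a background rate and the kernel $\phi$ gives the influence of an event on later times. In dimension $n$, $\mu$ is a vector and $\phi$ is a matrix.

Bacry, Dayri and Muzy \cite{BDM} proposed to estimate $\phi$ from the covariance of the counts in windows of length $\Delta$. Their main theorem expresses this covariance in terms of the kernel. They invert it under two restrictions. The process must be symmetric, in the sense that its components have equal mean rates and its kernel is diagonal in a fixed unitary basis. The period $\Delta$ must also be small enough for aliasing to be neglected. They study the error and the choice of $\Delta$ by simulation.

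Bacry and Muzy \cite{BM} removed the symmetry restriction when the event times are known, by solving a Wiener--Hopf equation. They bound the error on the covariance, and leave open its propagation through that equation. With known event times, error bounds are available for penalized least squares \cite{RS,HRR} and for Bayesian methods \cite{DRR}. The benchmark rate for smoothness $\beta$ is then $T^{-\beta/(2\beta+1)}$. Less is known when only counts are recorded. Kirchner's non-parametric estimator \cite{K} requires $\Delta\to0$, and the methods designed for a fixed $\Delta$ in \cite{CL,SCAP,CKS} are parametric.

Here we replace the requirement that $\Delta$ be ``small enough'' by matching upper and lower bounds. We work, without symmetry, on a class of nonnegative, uniformly subcritical kernels whose $\beta$-H\"older norm on $[t,\infty)$ is $O((1+t)^{-\alpha})$, with $\alpha>\max(1,\beta+1/2)$. The sampling times are independent of the process, $\Delta\le1$, and $T$ is large. Let $\Risk$ be the minimax root mean square error in $L^2$. For periodic sampling with $\Delta\le T^{-\gamma}$, where $\gamma>0$ is fixed, we prove that
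\begin{equation}\label{eq:intro1}
\Risk\asymp T^{-\frac{\beta}{2\beta+1}}+\Delta^\beta .
\end{equation}
Thus neither higher order statistics nor the likelihood can reduce the order of the aliasing error in this range. For Poisson sampling with mean spacing $\Delta$, synchronous or not, we prove that
\begin{equation}\label{eq:intro2}
\Risk\asymp
\begin{cases}
T^{-\frac{\beta}{2\beta+1}} & \text{if } T\Delta^{2\beta+1}\le1,\\[1mm]
\left(\dfrac{\Delta^4}{T\log^2(eT\Delta^{2\beta+1})}\right)^{\frac{\beta}{2\beta+5}} & \text{if } T\Delta^{2\beta+1}>1 .
\end{cases}
\end{equation}
In particular, the covariance method converges at a polynomial rate even when $\Delta$ is fixed. We show that no method does so on a fixed periodic grid.

That Poisson sampling avoids aliasing is an idea of Shapiro and Silverman \cite{SS}, developed by Masry \cite{Ma}, for the spectra of stationary signals. The passage from the covariance to the kernel uses the equation of \cite{H,BM}. To our knowledge, the rates \eqref{eq:intro1} and \eqref{eq:intro2} and their lower bounds are new.

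Section \ref{sec:def} describes the process and the sampling schemes. Section \ref{sec:cov} computes and inverts the covariance under Poisson sampling. Section \ref{sec:est} builds the estimators and bounds their error. Section \ref{sec:low} proves the lower bounds, and Section \ref{sec:app} applies the results to the choice of the sampling times.

\section{Multivariate Hawkes processes}\label{sec:def}

\subsection{Notations and definitions}

\begin{notations}
We write $\widehat f_z=\int e^{-zt}f_t\,dt$ for the Laplace transform, $\star$ for the convolution of scalar or matrix functions, and $\widetilde f_t=f_{-t}^\top$. A function is \emph{causal} if it vanishes for $t<0$. The $L^p$ norms of matrix functions are taken with the Frobenius norm. The vector of counts in an interval $I$ is $N(I)$, and $|I|$ is the Lebesgue measure of $I$.
\end{notations}

Let $N$ be the stationary $n$-dimensional Hawkes process with intensity $\lambda_t=\mu+\int_{(-\infty,t)}\phi_{t-s}\,dN_s$, where all $\mu^i>0$. As in \cite{BDM}, we assume:
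\begin{itemize}
\item[\bf H1] the entries of $\phi$ are nonnegative, causal and integrable;
\item[\bf H2] the matrix $K=\widehat\phi_0$ has spectral radius less than $1$.
\end{itemize}
The symmetry hypothesis {\bf H3} of \cite{BDM} is never used. We set
\[
\Lambda=(\Id-K)^{-1}\mu,\qquad \Sigma=\mathrm{diag}(\Lambda),\qquad \Psi=\sum_{k\ge1}\phi^{(\star k)} .
\]

Component $i$ is read at the times of a set $G^i$. These sets are independent of $N$. The data are the sets $G^i\cap[0,T]$ and the counts of $N^i$ between consecutive points of $G^i\cap[0,T]$. We mainly consider two schemes.
\begin{itemize}
\item \emph{Periodic sampling:} $G^i=\Delta\mathbb Z$ for every $i$.
\item \emph{Poisson sampling:} each $G^i$ is one of a family of independent Poisson processes on $\R$ of rate $1/\Delta$. Several components, or all of them, may use the same process.
\end{itemize}
We always take $0<\Delta\le1$. Any other fixed upper bound reduces to this one by a change of time unit.

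\subsection{Cluster representation}

By \cite{HO}, $N$ is a Poisson superposition of clusters. Ancestors arrive at rate $\mu$, and an event of type $j$ at time $s$ has children of type $i$ according to a Poisson process of intensity $\phi^{ij}_{t-s}\,dt$. We use two consequences.

\paragraph{The law of the clusters for $n=1$.}
Number the $k$ events of a cluster in a uniformly random order. The cluster becomes a pair $(\TT,x)$, where $\TT$ is one of the $k^{k-1}$ rooted trees on $\{1,\dots,k\}$ and $x\in\R^k$ lists the event times. For an edge $e$, let $x_e$ be the time of the child minus the time of the parent. Multiplying the densities of the Poisson offspring processes shows that the pairs $(\TT,x)$ form a Poisson process with intensity
\begin{equation}\label{eq:trees}
\frac{\mu\,e^{-k\|\phi\|_1}}{k!}\prod_{e\in\TT}\phi(x_e)\,dx .
\end{equation}

\paragraph{The tree formula for cumulants \cite{JHR}.}
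At distinct times, the joint cumulant density of $dN^{i_1}_{t_1},\dots,dN^{i_k}_{t_k}$ is a finite sum over rooted trees. The vertices of a tree are the $k$ given points and at most $k-1$ auxiliary points. The root carries an entry of $\Lambda$, and each edge carries an entry of $\Psi$ evaluated at the time difference. The product of these factors is integrated over the times of the auxiliary points and summed over their types.

\section{The covariance matrix of the sampled process}\label{sec:cov}

\subsection{The infinitesimal covariance}

For $t\neq0$, write $E(dN_{s+t}\,dN_s^\top)=p_t\,ds\,dt$ and $p_t=\Lambda\Lambda^\top+\nu_t$. By \cite{H,BDM},
\begin{equation}\label{eq:nu}
\nu=\Psi\Sigma+\Sigma\widetilde\Psi+\Psi\star\Sigma\widetilde\Psi,\qquad
\Sigma+\widehat\nu_{i\omega}=(\Id-\widehat\phi_{i\omega})^{-1}\Sigma\,\big((\Id-\widehat\phi_{i\omega})^{-1}\big)^\dagger .
\end{equation}
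Since $\phi\star\Psi=\Psi-\phi$, this gives the Wiener--Hopf equation
\begin{equation}\label{eq:WH}
\nu_t=\phi_t\Sigma+(\phi\star\nu)_t,\qquad t>0 .
\end{equation}
Under {\bf H1} and {\bf H2}, $\phi$ is its only causal integrable solution \cite[Theorem 1]{BM}.

At lags $\tau\ge h$, the main theorem of \cite{BDM} reads
\begin{equation}\label{eq:BDM}
h^{-2}\Cov\big(N(\tau,\tau+h],N(0,h]\big)=\int_{-1}^1\nu_{\tau+hx}\,(1-|x|)\,dx .
\end{equation}
Periodic sampling gives this quantity only on a lattice of lags, and the Fourier transform of the triangular window has zeros. Both obstacles disappear under Poisson sampling.

\subsection{The covariance matrix under Poisson sampling}

Let $s\in G^j$ and $s'\in G^i$ with $s<s'$. Denote by $w$ the length of the gap of $G^j$ that ends at $s$, and by $w'$ the length of the gap of $G^i$ that starts at $s'$. These gaps point away from each other. The Mecke formula \cite{LP} therefore gives, for an interval $I$ and a function $\Phi\ge0$,
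\begin{equation}\label{eq:mecke}
E\sum_{s\in G^j\cap I}\ \sum_{s'\in G^i,\ s'>s}\Phi(s'-s,w,w')=\frac{|I|}{\Delta^2}\int_0^\infty E\,\Phi(u,\xi,\xi')\,du .
\end{equation}
Here $\xi,\xi'$ are independent exponential variables of mean $\Delta$, which we take independent of $N$. The formula is the same whether $G^i$ and $G^j$ are equal or independent.

Short gaps locate events more precisely, so we give them more weight. For $0<\eta\le\Delta$, put
\[
a(w)=\Delta\,\frac{1-e^{-w/\eta}}{w},\qquad \eta'=\frac{\eta\Delta}{\eta+\Delta},\qquad
\ell=\log\frac{\Delta}{\eta'}=\log\Big(1+\frac\Delta\eta\Big).
\]
The weighted covariance matrix at lag $u>0$ is
\[
v_u=\Delta^{-2}E\Big[a(\xi)a(\xi')\big(N(u,u+\xi']-\Lambda\xi'\big)\big(N(-\xi,0]-\Lambda\xi\big)^\top\Big].
\]
By \eqref{eq:mecke}, $v_u\,du$ is the mean sum, per unit time, of the weighted products of centered counts over the pairs of readings whose distance lies in $du$.

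Fix a smooth function $\kappa$ with compact support in $(0,1)$ and integral $1$, and let $\kappa^\delta_t=\delta^{-1}\kappa_{t/\delta}$.

\begin{theorem}\label{thm:cov}
Assume {\bf H1} and {\bf H2}, and let $0<\eta\le\Delta\le1$. For every $u>0$,
\begin{equation}\label{eq:v}
v_u=\int_0^\infty\nu_{u+t}\,(b\star b)_t\,dt,
\end{equation}
where $b$ is the nonnegative causal function with
\begin{equation}\label{eq:b}
\widehat b_z=\frac1\Delta\int_{\eta'}^{\Delta}\frac{dy}{1+zy}.
\end{equation}
For every $\delta\in(0,1]$ there is a real, continuous, causal function $\chi$ such that
\begin{equation}\label{eq:chi}
\chi\star b\star b=\kappa^\delta,\qquad
V:=\int_0^\infty e^t\chi_t^2\,dt\le C\,\delta^{-1}\big(\widehat b_{1/\delta}\big)^{-4},
\end{equation}
where $C$ depends only on $\kappa$. For all $\tau\ge0$,
\begin{equation}\label{eq:inv}
\int_0^\infty\chi_t\,v_{\tau+t}\,dt=\int_0^\infty\kappa^\delta_t\,\nu_{\tau+t}\,dt .
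\end{equation}
\end{theorem}

\begin{proof}
Given $\xi$ and $\xi'$, the covariance of the two counts is $\int_0^\xi\int_0^{\xi'}\nu_{u+x+y}\,dy\,dx$. This proves \eqref{eq:v} with $b_x=\Delta^{-1}E[a(\xi)1_{\xi>x}]$ for $x\ge0$. Since
\[
\Delta^{-1}a(w)e^{-w/\Delta}=\frac{e^{-w/\Delta}-e^{-w/\eta'}}{w}=\int_{\eta'}^\Delta y^{-2}e^{-w/y}\,dy,
\]
we have $b_x=\Delta^{-1}\int_{\eta'}^\Delta y^{-1}e^{-x/y}\,dy$, and \eqref{eq:b} follows. We also record that
\begin{equation}\label{eq:amom}
\|b\|_1\le1,\qquad w\,a(w)\le\Delta,\qquad \Delta^{-1}E[\xi\,a(\xi)^2]\le E\,a(\xi)=\Delta b_0=\ell .
\end{equation}

Let $\Re z\ge-1/2$. For $0<y\le1$, the numbers $1/(1+zy)$ all lie in one quadrant of the plane. Moreover $|1+zy|\le(1+\delta|z|)(1+y/\delta)$. Hence
\[
|\widehat b_z|\ge\frac{\widehat b_{1/\delta}}{\sqrt2\,(1+\delta|z|)} .
\]
On the same half-plane, integration by parts gives $|\widehat\kappa_{\delta z}|\le C(1+\delta|z|)^{-4}$. The function $\widehat\chi_z=\widehat\kappa_{\delta z}/\widehat b_z^{\,2}$ is therefore analytic there and bounded by $C(\widehat b_{1/\delta})^{-2}(1+\delta|z|)^{-2}$. The Paley--Wiener theorem and Plancherel's identity on the line $\Re z=-1/2$ give a causal $\chi$ satisfying \eqref{eq:chi}. It is real by conjugate symmetry, and continuous because its Fourier transform is integrable.

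Finally, $\chi$ and $\nu$ are integrable and $b\star b$ is bounded. Fubini's theorem then gives \eqref{eq:inv}.
\end{proof}

\begin{cor}
Under the hypotheses of Theorem \ref{thm:cov}, $\Lambda$ and $(v_u)_{u>0}$ determine $\mu$ and $\phi$.
\end{cor}

\begin{proof}
As $\delta\to0$, the right side of \eqref{eq:inv} converges to $\nu$ in $L^1(\R_+)$. Since $\nu=\widetilde\nu$, this determines $\nu$. Then \eqref{eq:WH} determines $\phi$, and $\mu=(\Id-K)\Lambda$.
\end{proof}

\section{Non-parametric estimation of the kernel}\label{sec:est}

\subsection{Further hypothesis on the kernel}

Fix $\beta>0$, $\alpha>\max(1,\beta+1/2)$, $L>0$, $0<\rho<1$ and $0<\mu_-\le\mu_+$. Put $d=\lceil\beta\rceil-1$, $\varrho_t=(1+|t|)^{-\alpha}$ and, for $t\ge0$,
\[
\|f\|_{\beta,t}=\max_{j\le d}\,\sup_{s\ge t}|f^{(j)}_s|+\sup_{t\le s<s'\le s+1}\frac{|f^{(d)}_{s'}-f^{(d)}_s|}{(s'-s)^{\beta-d}} .
\]
Let $\Theta$ be the set of pairs $(\mu,\phi)$ that satisfy {\bf H1} and
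\begin{itemize}
\item[\bf H4] $\mu_-\le\mu^i\le\mu_+$, the spectral radius of $K$ is at most $\rho$, and $\|\phi^{ij}\|_{\beta,t}\le L\varrho_t$ for all $i,j$ and $t\ge0$.
\end{itemize}
A jump of $\phi$ at the origin is allowed. For suitable constants, $\Theta$ contains the exponential and power-law kernels simulated in \cite{BDM}. The minimax error of a sampling scheme is
\[
\Risk=\inf_{\phi^{(e)}}\ \sup_{(\mu,\phi)\in\Theta}\big(E\|\phi^{(e)}-\phi\|_2^2\big)^{1/2},
\]
where the infimum is over all estimators based on the data.

From now on, the positive constants $c,C$, the constants implied by $\asymp$, and the meaning of ``$T$ large'' depend only on $n$ and on the parameters of $\Theta$, unless we say otherwise. They never depend on $\Delta$. Note that $\varrho\star\varrho\le C\varrho$, because $\alpha>1$.

\begin{lem}\label{lem:reg}
On $\Theta$, we have $\mu_-\le\Lambda^i\le\Lambda_+$ for a constant $\Lambda_+$, and $\|\Psi\|_{\beta,t}+\|\nu\|_{\beta,t}\le C\varrho_t$ for $t\ge0$.
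\end{lem}

\begin{proof}
The matrices $K$ lie in a compact set on which the spectral radius is at most $\rho$. Cauchy's formula on the circle of radius $\rho_1=(1+\rho)/2$ gives $\|K^k\|\le C\rho_1^k$. This bounds $\Lambda$. In $\phi^{(\star k)}_t$, one of the $k$ increments is at least $t/k$. Thus
\[
|\phi^{(\star k)}_t|\le Ck\rho_1^k\varrho_{t/k}\le Ck^{1+\alpha}\rho_1^k\varrho_t,
\]
and $|\Psi|\le C\varrho$. Differentiating $\Psi=\phi+\phi\star\Psi$ on $\R_+$ gives, for $j\le d$,
\[
\Psi^{(j)}_t=\phi^{(j)}_t+\sum_{l<j}\phi^{(l)}_{0}\Psi^{(j-1-l)}_t+\int_0^t\phi^{(j)}_{t-s}\Psi_s\,ds .
\]
By induction, $|\Psi^{(j)}|\le C\varrho$. For $j=d$ and $0<x\le1$, the increment of each term between $t$ and $t+x$ is at most $Cx^{\beta-d}\varrho_t$. For the integral, this is seen by treating $[0,t]$ and $[t,t+x]$ separately. The bound on $\nu$ now follows from $\nu_t=\Psi_t\Sigma+\int_0^\infty\Psi_{t+s}\Sigma\Psi_s^\top ds$, valid for $t>0$.
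\end{proof}

\begin{lem}\label{lem:var}
Let $A(x,y)$ be bounded, compactly supported, and zero unless $x<y$. Put $A_1(x)=\int(|A(x,y)|+|A(y,x)|)\,dy$. Then, on $\Theta$,
\[
\Var\iint A(x,y)\,dN^j_x\,dN^i_y\le C\big(\|A\|_2^2+\|A_1\|_2^2\big).
\]
\end{lem}

\begin{proof}
Consider a cumulant density of order $2$, $3$ or $4$, and split its points into two nonempty groups. We claim that it is at most $C\sum\varrho_{t-t'}$, where $t$ runs over one group and $t'$ over the other. In each tree of the tree formula, choose a shortest path between the groups. Its inner vertices are auxiliary. Remove the vertices off the path one at a time, starting with the farthest. If the vertex is auxiliary, integrate the factor of its remaining edge; otherwise bound that factor by its supremum. By Lemma \ref{lem:reg}, each step costs a constant. The path then contributes at most $C\varrho_{t-t'}$, since $\varrho\star\varrho\le C\varrho$. This proves the claim.

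The product density $p_k$ of $k$ distinct events is a sum, over partitions, of products of cumulant densities. Hence $p_k\le C$ for $k\le4$, and
\[
|p_4(x,y,x',y')-p_2(x,y)p_2(x',y')|\le C(\varrho_{x-x'}+\varrho_{x-y'}+\varrho_{y-x'}+\varrho_{y-y'}).
\]
Expand the variance according to whether the two pairs of events share two, one or no events. The three contributions are at most $C\|A\|_2^2$, $C\|A_1\|_2^2$ and $C\iint A_1(t)A_1(t')\varrho_{t-t'}\,dt\,dt'\le C\|A_1\|_2^2$.
\end{proof}

\subsection{The estimation principle}

Suppose that we have estimates $\Lambda^{(e)}$ and $\nu^{(e)}\in L^2(\R_+)$. Extend the latter by $\nu^{(e)}_{-t}=(\nu^{(e)}_t)^\top$. Let $\mathcal K$ be the set of nonnegative causal matrix functions $f$ with $\|f^{ij}\|_{\beta,t}\le L\varrho_t$ for all $i,j$ and $t\ge0$. It is convex, and compact in $L^1\cap L^2$. We define $\phi^{(e)}$ as a measurable minimizer over $\mathcal K$ of
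\begin{equation}\label{eq:fit}
\mathcal E^{(e)}(f)=\big\|f\,\mathrm{diag}(\Lambda^{(e)})+f\star\nu^{(e)}-\nu^{(e)}\big\|_{L^2(\R_+)} .
\end{equation}

\begin{lem}\label{lem:stab}
On $\Theta$, $\|\phi^{(e)}-\phi\|_2\le C\varepsilon$, where $\varepsilon=|\Lambda^{(e)}-\Lambda|+\|\nu^{(e)}-\nu\|_2$.
\end{lem}

\begin{proof}
Define $\mathcal E$ as in \eqref{eq:fit}, with the true $\Lambda$ and $\nu$. Young's inequality gives $|\mathcal E^{(e)}-\mathcal E|\le C\varepsilon$ on $\mathcal K$, and $\mathcal E(\phi)=0$ by \eqref{eq:WH}. Hence $\mathcal E(\phi^{(e)})\le2C\varepsilon$.

Put $g=\phi^{(e)}-\phi$. Then $\mathcal E(\phi^{(e)})=\|g\Sigma+g\star\nu\|_{L^2(\R_+)}$. Since $g$ is causal, the Cauchy--Schwarz inequality and \eqref{eq:nu} give
\[
\mathcal E(\phi^{(e)})\,\|g\|_2\ge\frac1{2\pi}\int\tr\big(\widehat g_{i\omega}(\Sigma+\widehat\nu_{i\omega})\widehat g_{i\omega}^{\,\dagger}\big)\,d\omega\ge\frac{\mu_-}{(1+\|K\|)^2}\,\|g\|_2^2 .\qedhere
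\]
\end{proof}

\subsection{The estimator}

We first define our statistics with the readings on the whole line. The proof of Theorem \ref{thm:up} deals with the restriction to $[0,T]$.

To estimate $\Lambda^i$, take the count between the last reading before $T/4$ and the first reading after $3T/4$. Divide it by the elapsed time and truncate the result at $\Lambda_+$. Since $\Var N^i(I)\le C|I|$,
\begin{equation}\label{eq:Lam}
E|\Lambda^{(e)}-\Lambda|^2+E\big|\Lambda^{(e)}(\Lambda^{(e)})^\top-\Lambda\Lambda^\top\big|^2\le C/T .
\end{equation}
We next estimate $p_\tau$ at a resolution $\delta$.

\paragraph{Periodic sampling.}
Let $\Delta\le\delta\le1$ and $h=\Delta\lceil\delta/\Delta\rceil\in[\delta,2\delta]$. Put
\[
X_k=N(kh,(k+1)h],\qquad R=\lfloor T/(2h)\rfloor,\qquad S_l=\frac1{Rh^2}\sum_{k=0}^{R-1}X_{k+l}X_k^\top .
\]
Averaging against the triangular window preserves the degree of a polynomial. A polynomial $P$ of degree at most $d$ is therefore determined by its averages around $1,\dots,d+1$. So there are fixed polynomials $\omega_l$ such that, for every such $P$,
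\[
P(y)=\sum_{l=1}^{d+1}\omega_l(y)\int_{-1}^1P(l+x)(1-|x|)\,dx .
\]
For $\tau=(r+y)h$, with $r\ge0$ an integer and $0\le y<1$, set $p^{(e)}_{\tau,\delta}=\sum_{l=1}^{d+1}\omega_l(y)S_{r+l}$.

\begin{proposition}\label{prop:per}
On $\Theta$, for $T$ large, $0<\tau\le T/8$ and $\Delta\le\delta\le1$,
\[
E|p^{(e)}_{\tau,\delta}-p_\tau|^2\le C\Big(\delta^{2\beta}\varrho_\tau^2+\frac1{T\delta}\Big).
\]
\end{proposition}

\begin{proof}
By \eqref{eq:BDM}, $ES_l=\int_{-1}^1p_{(l+x)h}(1-|x|)\,dx$ for $l\ge1$. On $[rh,(r+d+2)h]$, Lemma \ref{lem:reg} shows that $p$ is within $Ch^\beta\varrho_\tau$ of a polynomial of degree at most $d$. The weights reproduce this polynomial, which bounds the bias. Each entry of $S_l$ has the form of Lemma \ref{lem:var}, with $\|A\|_2^2=1/(Rh^2)\le C/(Th)$ and $\|A_1\|_2^2\le C/T$. This bounds the variance.
\end{proof}

\paragraph{Poisson sampling.}
Choose $\kappa$ so that, in addition, $\int t^j\kappa_t\,dt=0$ for $1\le j\le d$. Given $0<\delta\le1$, take $\eta=\min(\delta,\Delta)$ and let $a$ and $\chi$ be as in Theorem \ref{thm:cov}. The $(i,j)$ entry of $p^{(e)}_{\tau,\delta}$ is
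\begin{equation}\label{eq:stat}
\frac4T\sum_{s\in G^j\cap[\frac T4,\frac T2]}\ \sum_{\substack{s'\in G^i\\0<s'-s\le T/4}}
\chi_{s'-s-\tau}\;a(w)N^j(s-w,s]\;a(w')N^i(s',s'+w'] .
\end{equation}
Its variance is governed by
\begin{equation}\label{eq:J}
J(\delta)=\frac{\eta^2}{\Delta^2}\log\Big(1+\frac\Delta\eta\Big),\qquad \eta=\min(\delta,\Delta).
\end{equation}
This function is nondecreasing, and equals $\log2$ for $\delta\ge\Delta$.

\begin{proposition}\label{prop:poi}
On $\Theta$, for $T$ large, $0<\tau\le T/8$ and $0<\delta\le1$,
\[
E|p^{(e)}_{\tau,\delta}-p_\tau|^2\le C\Big(\delta^{2\beta}\varrho_\tau^2+\frac1{T\delta J(\delta)^2}\Big).
\]
\end{proposition}

\begin{proof}
For $y\ge\eta'\ge\eta/2$ we have $1+y/\delta\le3y/\eta$. Hence $\widehat b_{1/\delta}\ge\eta\ell/(3\Delta)$, and \eqref{eq:chi} gives $\ell^2V\le C/(\delta J(\delta)^2)$. It is thus enough to prove the bound $C(\delta^{2\beta}\varrho_\tau^2+\ell^2V/T)$. We will use $\ell\ge\log2$, $\|\chi\|_2^2\le V$ and $(\int_x^\infty|\chi|)^2\le e^{-x}V$ for $x\ge0$.

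\emph{Bias.} By \eqref{eq:mecke},
\[
Ep^{(e)}_{\tau,\delta}=\int_0^{T/4}\chi_{u-\tau}\int_0^\infty p_{u+t}(b\star b)_t\,dt\,du .
\]
Since $p$ is bounded and $\|b\|_1\le1$, extending the outer integral to infinity changes it by at most $Ce^{-T/16}V^{1/2}$. The extended integral is $\int\kappa^\delta_tp_{\tau+t}\,dt$. By Taylor's formula and Lemma \ref{lem:reg}, it is within $C\delta^\beta\varrho_\tau$ of $p_\tau$.

\emph{Variance given the readings.} Given the readings, \eqref{eq:stat} has the form of Lemma \ref{lem:var}. The function $A$ equals $(4/T)\chi_{s'-s-\tau}a(w)a(w')$ on each rectangle $(s-w,s]\times(s',s'+w']$ of the sum. By \eqref{eq:mecke} and \eqref{eq:amom}, $E\|A\|_2^2\le4\ell^2V/T$. To bound $A_1$, put
\[
Z^+(x)=\Delta\sum_{s'\in G^i,\ s'>x}|\chi_{s'-x-\tau}|,\qquad
Z^-(x)=\Delta\sum_{s\in G^j,\ s<x}|\chi_{x-s-\tau}| .
\]
For fixed $x$, $EZ^\pm(x)^2=\|\chi\|_1^2+\Delta\|\chi\|_2^2\le2V$. Since $wa(w)\le\Delta$,
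\[
\|A_1\|_2^2\le\frac C{T^2}\Big(\sum_{s\in G^j\cap[0,T]}w\,a(w)^2Z^+(s)^2+\sum_{s'\in G^i\cap[0,T]}w'a(w')^2Z^-(s')^2\Big).
\]
In each summand, the gap and the factor $Z^\pm$ depend on opposite sides of the reading. The Mecke formula and \eqref{eq:amom} give $E\|A_1\|_2^2\le C\ell V/T$.

\emph{Variance due to the readings.} Let $\Gamma$ be the conditional mean of \eqref{eq:stat}. It is a sum over the pairs $(s,s')$ of terms that depend only on $(s'-s,w,w')$ and are bounded by $CT^{-1}\Delta^2|\chi_{s'-s-\tau}|$. The Poincar\'e inequality for Poisson processes \cite{LP} states that
\[
\Var\Gamma\le\sum\Delta^{-1}\int E(D_x\Gamma)^2\,dx .
\]
The sum is over the independent sampling processes, and $D_x\Gamma$ is the change in $\Gamma$ when $x$ is added to one of them.

Let $x^-<x<x^+$ be the neighbours of $x$ in that process. A term is created or changed only if $s\in\{x,x^+\}$ or $s'\in\{x,x^-\}$. Therefore
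\[
|D_x\Gamma|\le\frac{C\Delta}{T}\Big(\sum_{s\in\{x,x^+\}}1_{[0,T]}(s)Z^+(s)+\sum_{s'\in\{x,x^-\}}1_{[0,T]}(s')Z^-(s')\Big).
\]
By the strong Markov property, $Z^\pm(x^\pm)$ is independent of $x^\pm$ and has the law of $Z^\pm(0)$. By stationarity, $\int P(x^\pm\in[0,T])\,dx=T$. Hence $\Var\Gamma\le C\Delta V/T$.
\end{proof}

\paragraph{Main steps for kernel estimation.}
Put $\Omega=T\Delta^{2\beta+1}$ and
\[
\dper=\max\big(\Delta,T^{-\frac1{2\beta+1}}\big),\qquad
\dpoi=\begin{cases}T^{-\frac1{2\beta+1}}&\text{if }\Omega\le1,\\[1mm]
\Delta\big(\Omega\log^2(e\Omega)\big)^{-\frac1{2\beta+5}}&\text{if }\Omega>1.\end{cases}
\]
If $\Omega\le1$, then $\dpoi\ge\Delta$. If $\Omega>1$, then $\dpoi\le\Delta$ and $\log(1+\Delta/\dpoi)\asymp\log(e\Omega)$. In both cases, for $T\ge1$,
\begin{equation}\label{eq:bal}
T\,\dpoi^{2\beta+1}J(\dpoi)^2\asymp1,\qquad \dpoi\le T^{-1/(2\beta+5)} .
\end{equation}
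Let $\delta_*$ be $\dper$ or $\dpoi$, according to the scheme. The estimator is computed as follows.
\begin{itemize}
\item Compute $\Lambda^{(e)}$.
\item At lag $\tau>0$, use the resolution $\delta_\tau=\delta_*(1+\tau)^\vartheta$, where $\vartheta=2\alpha/(2\beta+1)>1$.
\item Set $\nu^{(e)}_\tau=p^{(e)}_{\tau,\delta_\tau}-\Lambda^{(e)}(\Lambda^{(e)})^\top$ if $\delta_\tau\le1$, and $\nu^{(e)}_\tau=0$ otherwise.
\item Solve the convex problem \eqref{eq:fit}.
\end{itemize}
If some component has no reading in $[0,T/4)$, or none in $(3T/4,T]$, return $0$ instead.

\begin{theorem}\label{thm:up}
For periodic or Poisson sampling, $T$ large and all $0<\Delta\le1$, this estimator satisfies
\[
\sup_\Theta E\|\phi^{(e)}-\phi\|_2^2\le C\delta_*^{2\beta}.
\]
\end{theorem}

\begin{proof}
In both schemes, $1/T\le C\delta_*^{2\beta+1}$. Thus $\delta_\tau\le1$ implies $\tau\le1/\delta_*\le T/8$ for $T$ large. At these lags we apply Proposition \ref{prop:per} or \ref{prop:poi}, together with \eqref{eq:Lam}. In the Poisson case we also use \eqref{eq:bal} and the monotonicity of $J$. This gives
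\[
E|\nu^{(e)}_\tau-\nu_\tau|^2\le C\Big(\delta_\tau^{2\beta}\varrho_\tau^2+\frac{\delta_*^{2\beta+1}}{\delta_\tau}\Big)=2C\delta_*^{2\beta}(1+\tau)^{-\vartheta}.
\]
The same bound holds when $\delta_\tau>1$, because $|\nu_\tau|\le C\varrho_\tau$. Integrating in $\tau$ and applying Lemma \ref{lem:stab} gives the announced error.

The statistics use only readings in $[0,T]$, except on the event where we return $0$. That event is empty for periodic sampling and has probability at most $2ne^{-T/4}\le C\delta_*^{2\beta}$ for Poisson sampling. On it, the error is $\|\phi\|_2\le C$.
\end{proof}

\section{Error analysis: lower bounds}\label{sec:low}

\subsection{Comparing two kernels}

We use the submodel in which $\mu^i=\mu_-$ and only $\phi^{11}$ is nonzero. The other components are then independent Poisson processes of known law, so we may take $n=1$.

Fix a probability density $f=f_0^6$, where $f_0\ge0$ is smooth, supported in $[1/8,7/8]$, and equal to a positive constant on $[1/4,3/4]$. Then
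\begin{equation}\label{eq:f}
|f^{(j)}|\le Cf^{1/2}\qquad(0\le j\le3).
\end{equation}
For a tree $\TT$ with $k$ vertices, put $F(x)=\prod_{e\in\TT}f(x_e)$. Integrating $F$ over all coordinates but one gives $1$.

Our kernels are perturbations of $mf$, where $m>0$ is a small constant chosen last. In this section, $C$ depends on neither $m$ nor $k$. Factors of size $C^k$ are harmless, because $k^{k-1}/k!\le e^k$ gives
\begin{equation}\label{eq:sum}
\sum_{k\ge2}\frac{k^{k-1}}{k!}\,C^km^{k-1}\le C'm\qquad\text{for all small }m .
\end{equation}

Fix the readings, and partition $\R$ into intervals, called \emph{cells}, such that every reading is an endpoint. A \emph{box} is a product $Q$ of $k$ cells, at least one of which lies in $[0,T]$. Put
\[
\pi_\phi(\TT,Q)=\frac{\mu_-e^{-k\|\phi\|_1}}{k!}\int_Q\prod_{e\in\TT}\phi(x_e)\,dx .
\]
We write $H^2=\int(\sqrt{dP}-\sqrt{dP'})^2$ for the squared Hellinger distance. The total variation distance is at most $H$.

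\begin{lem}\label{lem:hel}
For fixed readings, the laws of the counts under two kernels $\phi,\phi'$ satisfy
\[
H^2\le\sum_{k,\TT,Q}\big(\sqrt{\pi_\phi}-\sqrt{\pi_{\phi'}}\big)^2 .
\]
Each summand is at most $|\pi_\phi-\pi_{\phi'}|$, and at most $(\pi_\phi-\pi_{\phi'})^2/\pi_\phi$ when $\pi_\phi>0$.
\end{lem}

\begin{proof}
By \eqref{eq:trees}, the numbers of clusters with tree $\TT$ and times in $Q$ are independent Poisson variables with means $\pi_\phi(\TT,Q)$. The observed counts are a function of these variables. The squared Hellinger distance between the two Poisson families is $2(1-e^{-S/2})\le S$, where $S$ is the displayed sum. The last assertion is elementary.
\end{proof}

\subsection{The periodic case}

We perturb $mf$ by an oscillation with the period of the grid. Its shape is chosen so that many cluster statistics, linear or not, are unaffected by its sign. The shape comes from the Borsuk--Ulam theorem, a classical tool for lower bounds in approximation theory \cite{P}.

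\begin{theorem}\label{thm:lowper}
For every $\gamma>0$ there are $c_\gamma>0$ and $T_\gamma$ such that periodic sampling satisfies
\[
\Risk\ge c_\gamma\min(\Delta,T^{-\gamma})^\beta\qquad\text{for all }T\ge T_\gamma,\ 0<\Delta\le1 .
\]
\end{theorem}

\begin{proof}
Constants may depend on $\gamma$ in this proof. If $\Delta>T^{-\gamma}$, replace $\Delta$ by $\Delta/\lceil\Delta T^\gamma\rceil\in[T^{-\gamma}/2,T^{-\gamma}]$. This only adds readings. We may thus assume that $\Delta\le T^{-\gamma}\le1/2$. Choose an integer $r\ge2$ with $r\gamma\min(1,\beta)\ge1$, so that
\begin{equation}\label{eq:r}
T(\Delta^r+\Delta^{r\beta})\le2 .
\end{equation}

\emph{Choice of the oscillation.} For a $1$-periodic function $P$, consider the integrals
\begin{equation}\label{eq:BU}
\int_{[0,1]^{2r}}y^{\mathbf j}\prod_{(u,v)\in E}P(y_v-y_u)\,dy .
\end{equation}
Here $y^{\mathbf j}$ is a monomial of degree less than $r$, and $E$ is a set of directed edges on $\{1,\dots,2r\}$ whose cardinality is odd and less than $r$. There are finitely many such integrals, say $r'$. Each is a continuous, odd and homogeneous function of $P$. By the Borsuk--Ulam theorem, they have a common zero on the unit sphere of the span of $\sin(2\pi ly)$, $1\le l\le r'+1$. We rescale this zero $P$ so that $\|P\|_\infty=1$. It depends only on $r$.

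Put
\[
\phi_\pm(t)=mf(t)\big(1\pm\Delta^\beta P(t/\Delta)\big).
\]
These kernels are nonnegative, supported in $[0,1]$, and have H\"older norm at most $Cm$. They satisfy {\bf H4} for small $m$. Also $\|\phi_+-\phi_-\|_2\ge cm\Delta^\beta$. Since $P$ has no constant term, $r$ integrations by parts show that their masses differ by at most $Cm\Delta^r$.

\emph{Comparison of the two laws.} Take as cells all the intervals of the lattice $\Delta\mathbb Z$. Fix a tree and a box $Q$ with lower corner $x^0$. By periodicity,
\[
\int_Q\prod_e\phi_\pm(x_e)\,dx=m^{k-1}\sum_{E}(\pm\Delta^\beta)^{|E|}\,\Delta^k\int_{[0,1]^k}F(x^0+\Delta y)\prod_{e\in E}P(y_e)\,dy ,
\]
where $E$ runs over the subsets of the edges of $\TT$. There are three kinds of terms in the sum.
\begin{itemize}
\item If $|E|$ is even, the term is the same for both signs.
\item If $|E|$ is odd and $|E|\ge r$, the term is at most $\Delta^{r\beta}\int_QF$ in absolute value.
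\item If $|E|$ is odd and $|E|<r$, expand $F$ at $x^0$ to order $r-1$. The edges of $E$ touch at most $2r$ vertices, so each monomial gives a multiple of an integral \eqref{eq:BU}, which is zero. The remainder contributes at most $C^k\Delta^r|Q|$.
\end{itemize}
All terms vanish unless $Q$ meets the support of $F$. The boxes that do so have total volume at most $C^kT$, since one coordinate lies in $[0,T]$ and all edge lengths are bounded. Hence, for $k\ge2$,
\[
\sum_Q\Big|\int_Q\Big(\prod_e\phi_+(x_e)-\prod_e\phi_-(x_e)\Big)dx\Big|\le C^km^{k-1}T(\Delta^r+\Delta^{r\beta}).
\]
For $k=1$ the left side is zero. For every $k\ge1$, the factors $e^{-k\|\phi_\pm\|_1}$ differ by at most $Ckm\Delta^r$, and $\sum_Q\int_Q\prod_e\phi_\pm\le kT(2m)^{k-1}$.

Lemma \ref{lem:hel}, \eqref{eq:sum} and \eqref{eq:r} now give $H^2\le Cm$. Choose $m$ so that $H\le1/2$. By Le Cam's two-point bound \cite{T}, $\Risk^2\ge\frac18(1-H)\|\phi_+-\phi_-\|_2^2\ge c\Delta^{2\beta}$.
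\end{proof}

\subsection{Arbitrary readings and the Poisson case}

Let $G\subset[0,T]$ now be any finite set of readings, possibly random but independent of $N$. Let $0<\delta\le1/6$, and let $U$ be the set of points within distance $2\delta$ of $G$.

Choose $D=\lfloor1/(6\delta)\rfloor$ disjoint intervals $B_j=(t_j,t_j+3\delta)$ in $[1/4,3/4]$. Fix a nonzero smooth function $\zeta$, with compact support in $(1,2)$ and $0\le\zeta\le1/4$. Put
\[
\zeta_j(t)=\zeta\big((t-t_j)/\delta\big),\qquad \psi_j(t)=\zeta_j(t+\delta)-2\zeta_j(t)+\zeta_j(t-\delta).
\]
The function $\psi_j$ is supported in $B_j$, has integral zero, and satisfies $|\psi_j|\le1/2$. For $\sigma\in\{-1,1\}^D$, set
\[
\phi_\sigma=mf\Big(1+\delta^\beta\sum_j\sigma_j\psi_j\Big).
\]
These kernels have mass $m$ and lie between $mf/2$ and $3mf/2$. Their H\"older norm is at most $Cm$, so they satisfy {\bf H4} for small $m$. Let $H_j$ be the largest Hellinger distance between the laws of the data, readings included, for two sign vectors that differ only at $j$.

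\begin{proposition}\label{prop:info}
For all sufficiently small $m$,
\begin{equation}\label{eq:info1}
\sum_jH_j^2\le Cm\,\delta^{2\beta}E|U| .
\end{equation}
For Poisson sampling with $\delta\le\Delta\le1\le T$, we also have
\begin{equation}\label{eq:info2}
\sum_jH_j^2\le Cm\,\delta^{2\beta}\,TJ(\delta)^2 .
\end{equation}
\end{proposition}

\begin{proof}
The squared Hellinger distance is the mean of its value given $G$, so we first fix $G$. If $G$ has fewer than two points, there are no counts. Otherwise take as cells the gaps of $G$ and the two remaining half-lines.

\emph{Step 1: two events must be close to readings.} Let $\sigma$ and $\sigma'$ differ only at $j$, and fix $\TT$ and $Q$. Trees with one vertex give no difference, so let $k\ge2$. Changing the kernel one edge at a time gives
\[
\prod_e\phi_\sigma(x_e)-\prod_e\phi_{\sigma'}(x_e)=\pm2mf(1/2)\,\delta^\beta\sum_e\psi_j(x_e)\Pi_e(x).
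\]
Here $\Pi_e$ is a product, over the other edges, of factors $\phi_\sigma$ or $\phi_{\sigma'}$.

Removing $e$ splits the tree in two parts. Let $g\in\R^k$ equal $\delta$ on the part that contains the parent, and $0$ on the other part. Define $g'$ in the opposite way. The translations by $g$ and $g'$ preserve $\Pi_e$, and change $x_e$ by $-\delta$ and $+\delta$. Therefore
\[
\int_Q\psi_j(x_e)\Pi_e\,dx=-\int\zeta_j(x_e)\Pi_e\,\big[1_Q(x)-1_Q(x-g)-1_Q(x-g')+1_Q(x-g-g')\big]dx .
\]
Since $Q$ is a product, the bracket factors into one difference for each part of the tree. It vanishes unless each part has a vertex within distance $\delta$ of $G$. On that set, bound the bracket by the sum of its four indicators, and undo the translations. This gives
\[
\Big|\int_Q\psi_j(x_e)\Pi_e\,dx\Big|\le\sum_{u,v}\int_Q\Pi_e\,1\{x_e\in B_j,\ x_u\in U,\ x_v\in U\}\,dx,
\]
where $u$ runs over one part and $v$ over the other.

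For such a triple $(e,u,v)$, put
\[
Y=\int_QF\,dx,\qquad Y_j=\int_QF\,1\{x_e\in B_j,\ x_u\in U,\ x_v\in U\}\,dx .
\]
Boxes with $Y=0$ can be ignored. There are at most $k^3$ triples, and $mf/2\le\phi_\sigma\le3mf/2$. Lemma \ref{lem:hel} and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:Xi}
\sum_jH_j^2\le\delta^{2\beta}\sum_{k\ge2}\frac{C^km^{k-1}}{k!}\sum_\TT\sum_{e,u,v}E\,\Xi,\qquad
\Xi=\sum_Q\sum_j\frac{Y_j^2}{Y}.
\end{equation}
Since $Y_j\le Y$ and the $B_j$ are disjoint, $\Xi\le\int F\,1\{x_u\in U\}\,dx=|U|$. With \eqref{eq:sum}, this proves \eqref{eq:info1}.

\emph{Step 2: positions inside a cell are not observed.} For a cell of length $w\in(0,\infty]$, put $q=\min(1,\delta/w)+\delta$. Write $q(t)$ for this quantity on the cell that contains $t$. Write $w_i$ and $q_i$ for the values on the $i$-th side of $Q$. A cell meets $U$ in a set of measure at most $\min(w,4\delta)$, and
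\begin{equation}\label{eq:q}
\min(w,4\delta)(1+1/w)\le4q .
\end{equation}

A smooth function $\varphi$ with compact support satisfies $\sup_I|\varphi|\le w^{-1}\int_I|\varphi|+\int_I|\varphi'|$ on a cell $I$ of length $w$. Apply this to $F$, successively in each coordinate of a set $S$ of at most three vertices. By \eqref{eq:f}, the partial derivatives of $F$ of order at most three are bounded by $C^kF^{1/2}$. Hence
\begin{equation}\label{eq:trace}
\int\sup_{x_S}F\;dx_{S^c}\le C^k\prod_{i\in S}(1+1/w_i)\;Z,\qquad Z=\int_QF^{1/2}\,dx,
\end{equation}
where every coordinate ranges over its side of $Q$. Taking $S=\{u,v\}$ and using \eqref{eq:q}, we get
\[
\sum_jY_j\le C^kq_uq_vZ .
\]

Suppose that $e$ has an endpoint $o\notin\{u,v\}$. When the other coordinates are fixed, the condition $x_e\in B_j$ confines $x_o$ to a set of measure at most $\min(w_o,3\delta)$. Taking $S=\{u,v,o\}$ in \eqref{eq:trace} then gives
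\[
\max_jY_j\le C^kq_uq_vq_oZ .
\]

By the Cauchy--Schwarz inequality, $Z^2\le Y\,|Q\cap\{F>0\}|$. Let $\mathcal X$ be the set of $x$ with $F(x)>0$ and at least one coordinate in $[0,T]$. Summing over the boxes, we obtain
\[
\Xi\le C^k\int_{\mathcal X}q(x_u)^2q(x_v)^2q(x_o)\,dx\quad\text{if such an $o$ exists,}
\]
\[
\Xi\le C^k\int_{\mathcal X}q(x_u)^2q(x_v)^2\,dx\quad\text{if $e$ joins $u$ to $v$.}
\]
On $\mathcal X$, we have $x_u\in[-k,T+k]$, and all coordinates are within $k$ of $x_u$. In the second case we also have $1/8\le|x_u-x_v|\le1$. Root the tree at $u$. Each coordinate that does not appear in the integrand lies in an interval of length $1$ determined by its predecessor. Integrating these coordinates out gives
\begin{equation}\label{eq:Xi2}
\Xi\le C^k\int_{-k}^{T+k}\big(\Xi_1(t)+\Xi_2(t)\big)\,dt,
\end{equation}
where
\[
\Xi_1(t)=q(t)^2\int_{|y-t|\le k}q(y)^2\,dy\int_{|z-t|\le k}q(z)\,dz,\qquad
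\Xi_2(t)=q(t)^2\int_{1/8\le|y-t|\le1}q(y)^2\,dy .
\]

\emph{Step 3: averaging over Poisson readings.} Replacing $G$ by the Poisson process on the whole line can only increase $q$. Fix $t$, let $I$ be its cell, and write $w=|I|$, $q=q(t)$ and $J=J(\delta)$. The length $w$ has density $\Delta^{-2}we^{-w/\Delta}$. For $\delta\le\Delta\le1$, direct integration gives
\begin{equation}\label{eq:qmom}
Eq\le\frac{2\delta}\Delta,\qquad Eq^2\le CJ,\qquad E[wq^4]\le\frac{C\delta^3}{\Delta^2},\qquad E[w^2q^5]\le\frac{C\delta^4}{\Delta^2}.
\end{equation}
Given $I$, the cells on either side have independent exponential lengths. On each side, the mean number of cells that begin within $k$ of $I$ is $1+k/\Delta$. By Wald's identity, for $l=1,2$,
\begin{equation}\label{eq:wald}
E\Big[\int_{|y-t|\le k,\ y\notin I}q(y)^l\,dy\ \Big|\ I\Big]\le2(\Delta+k)\,Eq^l .
\end{equation}

In $\Xi_1$ and $\Xi_2$, consider first the part where $y\notin I$. Using $q(z)\le2$ and \eqref{eq:wald}, its mean is at most $Ck^2J^2$.

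Now let $y\in I$. In $\Xi_2$ this forces $w\ge1/8$ and $q\le9\delta$, so the contribution is at most $C\delta^4$. In $\Xi_1$, split the integral over $z$ according to whether $z\in I$. By \eqref{eq:wald} and \eqref{eq:qmom}, the mean contribution is at most
\[
E\big[wq^4\big(wq+2(\Delta+k)Eq\big)\big]\le Ck\,\delta^4/\Delta^3 .
\]
Since $J^2\ge c\,\delta^4/\Delta^4$, we conclude that $E(\Xi_1+\Xi_2)\le Ck^2J^2$. By \eqref{eq:Xi2}, $E\,\Xi\le C^kTJ^2$. Inserting this in \eqref{eq:Xi} and using \eqref{eq:sum} proves \eqref{eq:info2}.
\end{proof}

\begin{theorem}\label{thm:low}
Let $T$ and $M$ be large, and let the readings be independent of $N$.
\begin{enumerate}
\item[(i)] Every sampling scheme satisfies $\Risk\ge cT^{-\beta/(2\beta+1)}$.
\item[(ii)] Every scheme with at most $M$ readings per component satisfies $\Risk\ge cM^{-\beta/(2\beta+2)}$.
\item[(iii)] Poisson sampling satisfies $\Risk\ge c\,\dpoi^\beta$ for all $0<\Delta\le1$.
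\end{enumerate}
\end{theorem}

\begin{proof}
We first choose $\delta$ so that $\sum_jH_j^2\le Cm/\delta$. For (i), take $\delta=T^{-1/(2\beta+1)}$ and use \eqref{eq:info1} with $|U|\le T+1$. For (ii), take $\delta=M^{-1/(2\beta+2)}$ and use $|U|\le4M\delta$. In (iii), the case $\Omega\le1$ follows from (i). If $\Omega>1$, take $\delta=\dpoi\le\Delta$ and use \eqref{eq:info2} and \eqref{eq:bal}. In each case $\delta\le1/6$.

Since $D\ge1/(12\delta)$, a small constant $m$ gives $\sum_jH_j^2\le D/4$, and hence $\sum_jH_j\le D/2$. We conclude by Assouad's argument \cite{T}. Given an estimator, guess $\sigma_j$ by choosing the closer of the two candidates in $L^2(B_j)$. A wrong guess implies a squared error of at least $cm^2\delta^{2\beta+1}$ on $B_j$. When $\sigma$ is uniform, the guess is wrong with probability at least $(1-H_j)/2$. Thus
\[
\Risk^2\ge cm^2\delta^{2\beta+1}\sum_j\frac{1-H_j}{2}\ge c'\delta^{2\beta}.\qedhere
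\]
\end{proof}

\section{Application to the choice of the sampling times}\label{sec:app}

\subsection{A given mean spacing}

Theorems \ref{thm:up}, \ref{thm:lowper} and \ref{thm:low} together give the rates announced in the introduction.

\begin{cor}\label{cor:main}
For the class $\Theta$, in every dimension $n\ge1$ and for $T$ large:
\begin{enumerate}
\item[(i)] Periodic sampling satisfies \eqref{eq:intro1} uniformly in $0<\Delta\le T^{-\gamma}$, for each fixed $\gamma>0$. Here the constants and the threshold on $T$ may depend on $\gamma$.
\item[(ii)] Poisson sampling satisfies \eqref{eq:intro2} uniformly in $0<\Delta\le1$.
\end{enumerate}
In both cases the estimator of Section \ref{sec:est} attains the minimax order.
\end{cor}

For either scheme, the rate $T^{-\beta/(2\beta+1)}$ is attained if and only if $\Delta=O(T^{-1/(2\beta+1)})$. For periodic sampling, necessity follows from Theorem \ref{thm:lowper} with any $\gamma<1/(2\beta+1)$.

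Above this threshold the two schemes differ. Take $\beta=1$ and $\Delta=T^{-\gamma}$ with $0<\gamma<1/3$. The error has order $T^{-\gamma}$ for periodic sampling. It has the smaller order $(T^{1+4\gamma}\log^2T)^{-1/7}$ for Poisson sampling, with the same mean spacing.

The difference is largest when $\Delta$ is fixed. Poisson sampling then gives $\Risk\asymp(T\log^2T)^{-\beta/(2\beta+5)}$, with constants that depend on $\Delta$. For periodic sampling, Theorem \ref{thm:lowper} with $\gamma$ arbitrarily small shows that $T^\epsilon\Risk\to\infty$ for every $\epsilon>0$.

\subsection{A given number of readings}

\begin{cor}
Let $T$ and $M$ be large. Among all schemes that are independent of $N$ and have at most $M$ readings per component in $[0,T]$,
\[
\inf\Risk\asymp T^{-\frac\beta{2\beta+1}}+M^{-\frac\beta{2\beta+2}} .
\]
\end{cor}

\begin{proof}
The lower bound is Theorem \ref{thm:low}. For the upper bound, put $\Delta=\max(T^{-1/(2\beta+1)},M^{-1/(2\beta+2)})$ and $T'=\Delta^{-(2\beta+1)}/2\le T$. Periodic sampling on $[0,T']$ uses at most $T'/\Delta+1\le M$ readings. By Theorem \ref{thm:up}, its error is at most $C\Delta^\beta$.
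\end{proof}

When readings are scarce, the optimal order is thus reached by placing them on a fine grid in part of the record.

\section{Conclusion and prospects}

On the class $\Theta$, an estimator built from the covariance of sampled counts has the best possible order of error, with no symmetry hypothesis. This holds for periodic sampling when the period is at most a fixed negative power of $T$, and for Poisson sampling with any mean spacing $\Delta\le1$. In the first case, the aliasing error $\Delta^\beta$ cannot be avoided by any method. In the second, the error tends to zero even for a fixed spacing.

Several questions are not treated here. Our estimator uses the parameters of the class, and we have not studied adaptation to them or the numerical size of the constants. The class excludes critical kernels, as well as the slowest decays reported for market data in \cite{BDM}. For a fixed period, we exclude polynomial rates but do not compute the exact order. Finally, our lower bounds do not cover sampling times that react to earlier counts.

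\end{document}
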